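# A Slightly Miscalibrated Teacher Makes Gaussian Mixtures Learnable from Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of knowledge distillation (KD) usually regard the Bayes posterior as the ideal teacher. We show that, for a student that has to learn features, it can be worse than a slightly miscalibrated teacher by any power of the dimension $d$. We study arbitrarily labeled Gaussian mixtures with an unknown common covariance and means of bounded rank and radius. After an arbitrarily small random change of the Bayes teacher's bias and input scale, a two-layer student of constant width, trained in stages by gradient descent on the KD loss, reaches the Bayes risk up to any fixed error from $O(d)$ samples. This holds for every such mixture, with a constant independent of the number of components, and the order $d$ is optimal. Under an explicit geometric condition, the bias alone suffices. In contrast, some $k$-component mixtures that satisfy the condition require $\widetilde\Omega(d^{(k-1)/2})$ samples in the statistical query sense, both from hard labels and from gradient queries with the exact Bayes teacher.

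## 1. Introduction

In knowledge distillation [12], a student is fitted to a teacher's class probabilities as well as to the observed labels. Two basic questions are how many samples this can save, and which teacher saves the most.

A recent paper [1] answers both for a linear student on a mixture of two Gaussians with means $\pm\mu$. There the Bayes teacher is optimal, it improves the exponent of the risk bound by a factor of about $1+1/\|\mu\|^2$, and a bias in the teacher's logit is a defect that can be tolerated up to a threshold. Other analyses also favor the Bayes teacher, because it reduces variance [8, 16, 17, 22].

With more components, the main difficulty is to find the few directions that matter. From hard labels this can take $d^{\Omega(k)}$ samples for statistical query algorithms [3, 10]. The Bayes teacher gives the same expected gradient as the hard labels, so variance reduction does not remove this obstacle. We show that a small miscalibration does.

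**Contribution.** We first prove that a generically perturbed Bayes teacher has a second-order correlation with the directions a student has not yet learned. We then derive a risk bound with $O(d)$ samples, uniform over mixtures of given rank and radius (Theorem 4). We give a second version that only adds a number to the Bayes logits (Theorem 7). Finally, we compare teachers: hard labels, the Bayes teacher and tempered teachers can all be worse by an arbitrary power of $d$. Section A discusses earlier work and the origin of the techniques.

## 2. Problem setup

We predict $y\in\{\pm1\}$ from $x\in\mathbb R^d$. The zero-one risk is $\mathcal R(f)=\Pr[y\ne\operatorname{sign}f(x)]$, and $\mathcal R^\star$ is the Bayes risk.

**Assumption 1 (Gaussian mixture)** *Given $(\mu,y)$, we have $x\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$. The random mean $\mu$ lies in a fixed $r$-dimensional subspace and satisfies $\mu^\top\Sigma^{-1}\mu\le R^2$. Both labels have positive probability.*

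The covariance, the subspace and the law of $(\mu,y)$ are unknown and otherwise arbitrary. A mixture of $k$ components has $r\le k$, and infinitely many components are allowed.

A linear change of variables gives
$$x=A(z,\xi),\qquad z=S^{-1/2}(m+g),\qquad S=I_r+\mathbb E[mm^\top].\tag{1}$$
Here $A$ is invertible, $m\in\mathbb R^r$ has norm at most $R$, and $g\sim\mathcal N(0,I_r)$, $\xi\sim\mathcal N(0,I_{d-r})$ and $(m,y)$ are independent. The vector $(z,\xi)$ has second moment $I_d$. We call the law $G$ of $(m,y)$ the *shape* of the mixture.

**Teacher.** The Bayes teacher is $\mathcal T(x)=\log\frac{\Pr[y=1\mid x]}{\Pr[y=-1\mid x]}$. It equals $T(z)$ for a real-analytic function $T$. Its perturbation with *scale* $\beta$ and *bias* $b$ is
$$\mathcal T_{\beta,b}(x)=\mathcal T(\beta x)+b .$$
In the model of [1] this is $2\beta\mu^\top x+b$, a tempered and biased teacher.

Each training point carries a hard label $h_i=(1+y_i)/2$ and one soft label $p_i\in[0,1]$, and these triples are i.i.d. within a batch. The soft labels are *$\iota$-accurate* if $\|\mathbb E[p\mid x]-\sigma(\mathcal T_{\beta,b}(x))\|_{L^2}\le\iota$. For a distillation weight $\lambda\in(0,1]$ and $\iota=0$, the mixed label $(1-\lambda)h+\lambda p$ has conditional mean
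$$t_{\beta,b}(z)=(1-\lambda)\sigma(T(z))+\lambda\sigma(T(\beta z)+b).$$

**Student.** Let $\rho=\tanh$, and let $\bar x=(\hat x,2)$ be the whitened input with a constant appended. The student and its objective are
$$f_W(x)=\frac{\kappa^2}{N}\sum_{j=1}^N\big[\rho(w_{j,+}^\top\bar x)-\rho(w_{j,-}^\top\bar x)\big],$$
$$\widehat F(W)=\frac1n\sum_{i=1}^n\big[(1-\lambda)\ell_{h_i}(f_W(x_i))+\lambda\ell_{p_i}(f_W(x_i))\big]+\frac{\kappa}{2N}\|W-W^0\|_F^2.\tag{2}$$
This is the KD risk of [1] with weight decay toward the initialization $W^0$.

**Training.** Fix a perturbation size $\nu\in(0,1)$. Each step that uses data takes a fresh batch of $n$ points.

1. *Whitening.* Put $\hat x=\widehat S^{-1/2}x$, where $\widehat S$ is the empirical second moment. Let $\widehat Q\in\mathbb R^{d\times s}$ start with $s=0$ columns.
2. *Distillation round.* Independently draw $\beta\sim\mathrm{Unif}[1-\nu,1+\nu]$, $b\sim\mathrm{Unif}[-\nu,\nu]$ and $(\omega_j,c_j)\sim\mathcal N(0,I_{s+1})$ for $j\le N$. Set $w^0_{j,\pm}=(\widehat Q\omega_j,c_j/2)$. Run perturbed gradient descent [13] on (2), with teacher $\mathcal T_{\beta,b}$, to a $\zeta$-stationary point.
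3. *Growth.* Project each neuron's input weights orthogonally to the columns of $\widehat Q$. If the longest projection has norm above $\kappa^{-3}$, normalize it, append it to $\widehat Q$, and return to step 2.
4. *Read-out.* Draw new $(\omega_j,c_j)$. Fit $\hat f(x)=\sum_{j\le N}a_j\rho(\omega_j^\top\widehat Q^\top\hat x+c_j)$ to the hard labels by projected gradient descent on the cross-entropy, subject to $|a_j|\le B/N$.

**Notation.** We write $\sigma(s)=1/(1+e^{-s})$ and $\ell_q(s)=-q\log\sigma(s)-(1-q)\log(1-\sigma(s))$. Unmarked norms are Euclidean or operator norms. A point is *$\zeta$-stationary* for $F$ if $\|\nabla F\|\le\zeta$ and $\nabla^2F\succeq-\zeta I$. A *frame* is a matrix $Q\in\mathbb R^{r\times s}$, $0\le s\le r$, with orthonormal columns. We pad it with zero rows when needed, and write $u=Q^\top z$. Constants denoted by $K$ depend only on $(r,R)$.

## 3. Main results

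We describe the signal in the soft labels, derive the risk bounds, and then compare teachers. The proofs are in Section B.

### 3.1. Soft labels and stationary points

Think of $u$ as the features learned so far.

**Lemma 2** *Suppose that $T(z)$ is not a function of $u$. Then, for almost every $(\beta,b)\in(0,\infty)\times\mathbb R$,*
$$\operatorname{Cov}\big(t_{\beta,b}(z),\|z\|^2\mid u\big)\neq0\quad\text{with positive probability.}$$

The Bayes teacher $(\beta,b)=(1,0)$ can be an exception. It can even be uncorrelated with all polynomials up to any prescribed degree.

The next lemma shows that stationary points ignore the noise directions and leave little second-order correlation unused. For a frame $Q$ and a function $t(z)\in[0,1]$, the *ideal objective* $F$ is (2) with $\hat x=(z,\xi)$, $\widehat Q=Q$, and the empirical loss replaced by $\mathbb E\,\ell_{t(z)}(f_W)$.

**Lemma 3** *Let $\kappa\ge1$, $N\ge\kappa^4$ and $\zeta\le1/N$. Let $W$ be $\zeta$-stationary for $F$, with $\|W-W^0\|_F^2\le2N/\kappa$. Then the block $W_\xi$ of weights acting on $\xi$ satisfies $\|W_\xi\|_F\le2N\zeta$, and*
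$$\frac1N\sum_{j=1}^N\Big\|\mathbb E\big[(\sigma(f_W)-t)\,\rho''(\omega_j^\top u+c_j)\,\bar x\bar x^\top\big]\Big\|\le\frac K{\sqrt\kappa}.\tag{3}$$

Together, the lemmas force each round to find a new direction in the span of $z$, unless the current features are already nearly sufficient.

### 3.2. Risk bound

**Theorem 4** *For all $r,R$, $\lambda\in(0,1]$ and $\nu,\varepsilon,\delta\in(0,1)$, there are positive constants $\kappa,N,B,\zeta,\iota,C$, depending only on these six parameters, with the following property. For every $d$ and every distribution satisfying Assumption 1, train with $n=\lceil Cd\rceil$ and $\iota$-accurate soft labels. With probability at least $1-\delta$, training ends after at most $r+1$ rounds and $\widetilde O(d^3)$ operations, and*
$$\mathcal R(\hat f)\le\mathcal R^\star+\varepsilon .$$

The total sample size is at most $(r+3)n$. The theorem needs no separation, minimum weight, or bound on the condition number of $\Sigma$. Its dependence on $d$ cannot be improved.

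**Lemma 5** *Let $x\sim\mathcal N(y\mu,I_d)$, with $y$ uniform and $\mu$ drawn once, uniformly from the sphere of radius $R$. Any learner given $o(d)$ labeled points, and all values $\mathcal T_{\beta,b}(x_i)$, has expected risk at least $1/2-o(1)$.*

A scale $\beta\ne1$ requires evaluating the teacher on a rescaled input. A bias only requires its usual output, so it is natural to ask when the bias suffices. Let $\mathcal M_\pm$ be the support of $\mu$ given $y=\pm1$, and put
$$\mathcal T_\infty(x)=\lim_{s\to\infty}\frac{\mathcal T(sx)}s=\max_{\mu\in\mathcal M_+}\mu^\top\Sigma^{-1}x-\max_{\mu\in\mathcal M_-}\mu^\top\Sigma^{-1}x .$$

**Assumption 6 (No saturation)** *If $\mathcal T_\infty$ is constant on every line parallel to a vector $v$, then so is $\mathcal T$.*

**Theorem 7** *Under Assumptions 1 and 6, Theorem 4 holds with $\beta=1$ in every round, with constants that may also depend on the shape $G$. A finite mixture satisfies Assumption 6, whatever its weights and covariance, in each of the following cases:*

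- *(a) its means are distinct and collinear;*
- *(b) no nonzero difference of two positive means is parallel to a nonzero difference of two negative means.*

Case (a) covers the "parallel pancakes" mixtures. Case (b) covers the XOR mixture and almost every configuration of means in dimension $r\ge2$.

### 3.3. KD vs. label training: Which teacher makes the difference?

Let $t(x)$ be the conditional mean of the supervision. A *query of tolerance $\tau$* specifies functions $\psi_0,\psi_1$ of norm at most one in $L^2(\mathcal N(0,I_d))$, and receives
$$\mathbb E\big[(1-t(x))\psi_0(x)+t(x)\psi_1(x)\big]\tag{4}$$
up to an adversarial error $\tau$. As usual, $\tau^{-2}$ plays the role of the sample size.

For hard labels, (4) includes every statistical query. Cross-entropy is affine in the label, so (4) also includes every normalized entry of the gradient or Hessian of the KD loss, for any architecture.

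Call a shape *$M$-hard* for a family of supervisions if the following holds when $A$ in (1) is a uniformly random orthogonal matrix. For every algorithm making $\mathrm{poly}(d)$ adaptive queries of tolerance $d^{-M/2}\log^{M+1}d$, some valid oracle forces risk at least $1/2-o(1)$ with probability $1-o(1)$.

**Example 1: Hard labels and the Bayes teacher.** Both give $t=\sigma(\mathcal T)$, for every $\lambda$. The known lower bound for hard labels [3, 10] therefore applies to both.

**Lemma 8** *For every $M\ge2$, there is a shape with $2M+1$ distinct collinear means and $\mathcal R^\star\le0.01$ that is $M$-hard for $t=\sigma(\mathcal T)$.*

**Example 2: Tempered teacher.** Temperature and input scale cannot replace the bias.

**Lemma 9** *For every even $M\ge2$, there is a finite shape satisfying Assumption 6, with $\mathcal R^\star\le0.01$, that is $M$-hard for the family*
$$t(x)=(1-\lambda)\sigma(\mathcal T(x))+\lambda\sigma(\mathcal T(\beta x)/\theta).$$
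*The algorithm may choose $\lambda\in[0,1]$ and $\beta,\theta>0$ separately for each query.*

**Example 3: Biased teacher.** By Theorem 7, both hard shapes are learned from $O(d)$ samples after adding arbitrarily small random numbers to the Bayes logit. When $r=1$, only the first round needs a signal. A single fixed teacher $\mathcal T+b$ then works for all but countably many $b$, with constants depending on $b$.

**Example 4: One-bit teacher.** A label sampled as $p_i\sim\mathrm{Bernoulli}(\sigma(\mathcal T_{\beta,b}(x_i)))$ is $0$-accurate. Both theorems therefore hold with one bit from the teacher per training point.

**Implication.** On the shape of Lemma 8, with $k=2M+1$ components, a small bias replaces $\widetilde\Omega(d^{(k-1)/2})$ by $O(d)$. The required information is already in the Bayes logits, but the expected KD gradient is linear in the soft label and misses it. The bias exposes it to the gradient. The separation also holds inside the query model, where tolerance of order $1/d$ suffices with the biased teacher (Section B.5).

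## 4. Conclusion

For Gaussian mixtures of bounded rank and radius, distillation from a slightly perturbed Bayes teacher attains the optimal sample size $\Theta(d)$ in polynomial time. The constant-factor gain and the optimality of the Bayes teacher found in [1] thus do not extend to students that must discover features.

**Limitation.** The constants come from compactness and are not explicit. Training is staged, and the perturbation is redrawn in each round. Lemmas 8 and 9 concern queries of the form (4); they do not cover nonlinear processing of individual soft labels, of which adding a bias is an instance. We do not know whether the bias alone suffices without Assumption 6.

## Appendix A. Related Work

**Benefits of distillation.** For linear students on Gaussian mixtures, the reported gains from soft labels are modest [1, 19]. The closest earlier separation is due to Panigrahi et al. [18]. For $k$-sparse parity, an intermediate checkpoint of a particular teacher reduces the sample size from $\Omega(d^{k-1})$ to $\widetilde O_k(d^2)$. This already shows that a less accurate teacher can be better. Gupta and Karmalkar [11] obtain a related gain from the teacher's hidden layers. Our results use only the outputs of a near-Bayes teacher, hold for every distribution in a nonparametric class, and attain the optimal order in $d$.

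**Multi-index models.** For standard Gaussian inputs, filtering on extreme labels gives nearly linear sample bounds for polynomials and homogeneous ReLU networks [4, 5]. Iterated conditioning on the learned subspace is developed in general in [7, 9]. We borrow both ideas. Those results do not cover our problem, where the inputs are non-Gaussian in the hidden directions and the logit is neither polynomial nor piecewise linear. Label transformations are known to lower the order of a signal [5, 14], and generic perturbations to remove degeneracies [6, 7]. The perturbation in [6] shifts the input distribution, whereas ours leaves the data unchanged.

**Optimization and hardness.** The bound on $W_\xi$ in Lemma 3 is the derandomization argument of [20]. The second half of that lemma is inspired by the quadratic regime of [2]. Lemma 8 is essentially known [3, 10], and Lemma 9 applies the same method to a product construction.

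## Appendix B. Deferred Proofs

### B.1. Proof of Lemma 2

Rotate coordinates so that $z=(u,w)$. The density of $z$ is
$$\pi(z)\propto\mathbb E\exp\big(-\tfrac12z^\top Sz+m^\top S^{1/2}z-\tfrac12\|m\|^2\big).\tag{5}$$
It defines a conditional law for every value of $u$. Given $u$, we may replace $\|z\|^2$ by $\|w\|^2$ in a covariance.

**A signal at one scale.** The analytic function $T(u,w)-T(u,0)$ is not identically zero. Let $P$ be its first nonzero homogeneous Taylor term at the origin, of degree $j$. Then $P(u,0)=0$. Choose $u_0$ such that $P(u_0,\cdot)\not\equiv0$. This polynomial is nonconstant and hence unbounded. Set
$$q_0=\mathbb E[\|w\|^2\mid u=u_0],\qquad L=\max_{\|w\|^2\le q_0}|P(u_0,w)|,\qquad\phi(s)=\min\{1,(|s|-L)_+\}.$$
The function $\phi(P(u_0,w))(\|w\|^2-q_0)$ is nonnegative, and it is positive on a nonempty open set. Also,
$$\beta^{-j}\big(T(\beta u_0,\beta w)-T(\beta u_0,0)\big)\to P(u_0,w)\qquad(\beta\to0).$$
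Put $\phi_0(s)=\phi(\beta_0^{-j}(s-T(\beta_0u_0,0)))$. For a small enough $\beta_0>0$, dominated convergence gives
$$\operatorname{Cov}\big(\phi_0(T(\beta_0z)),\|w\|^2\mid u=u_0\big)>0.$$

**Continuation in the scale.** Let $a=\beta_0u_0$. After rescaling $w$, the covariance of $\phi_0(T(\beta z))$ and $\|w\|^2$ given $u=a/\beta$ is a positive multiple of
$$J(\beta)=\iint\phi_0(T(a,w))\,(\|w\|^2-\|w'\|^2)\;\pi\Big(\frac{(a,w)}\beta\Big)\pi\Big(\frac{(a,w')}\beta\Big)\,dw\,dw'.$$
By (5), the integrand is holomorphic in $\beta$ on the sector $|\arg\beta|<\pi/4$, with a locally uniform integrable bound. So $J$ is holomorphic there. Since $J(\beta_0)>0$, it has only countably many zeros.

**The bias detects the signal.** Fix $\beta>0$ with $J(\beta)\ne0$, and condition on $u=a/\beta$. The finite signed measure
$$\eta(E)=\operatorname{Cov}\big(\mathbf 1\{T(\beta z)\in E\},\|w\|^2\mid u\big)$$
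is nonzero. The function $c(b)=\int\sigma(s+b)\,\eta(ds)$ is real-analytic, because $\sigma$ is bounded and holomorphic on a strip around the real axis.

The derivative $c'$ is the convolution of $\sigma'$ with the reflection of $\eta$. The Fourier transform of $\sigma'$ is $\omega\mapsto\pi\omega/\sinh(\pi\omega)$, which has no zero. Hence $c'\not\equiv0$, and $c$ takes each value only countably often.

Now $\operatorname{Cov}(t_{\beta,b},\|w\|^2\mid u)$ equals $\lambda c(b)$ plus a term independent of $b$. It is therefore nonzero at $u=a/\beta$ for all but countably many $b$. By continuity it is also nonzero for nearby $u$. Fubini's theorem completes the proof. ∎

### B.2. Proof of Lemma 3

Write $\Delta=W-W^0$. Let $\Lambda(a,t)$ be the loss as a function of the preactivations $a=W\bar x\in\mathbb R^{2N}$, and let $H=\mathbb E\nabla_a^2\Lambda$.

**Noise directions.** We have $W^0_\xi=0$, and $t$ depends only on $z$. Gaussian integration by parts in $\xi$ gives
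$$\nabla_{W_\xi}F=(H+\tfrac\kappa NI)W_\xi .$$
The last coordinate of $\bar x$ is $2$, so the Hessian of $F$ in the last column of $W$ is $4H+\frac\kappa NI$. It is at least $-\zeta I\succeq-\frac\kappa NI$. Thus $H+\frac\kappa NI\succeq\frac\kappa{2N}I$, and $\|W_\xi\|_F\le2N\zeta/\kappa\le 2N\zeta$.

**Second-order correlations.** Put $E_{j,\pm}=\mathbb E[(\sigma(f_W)-t)\rho''(a_{j,\pm})\bar x\bar x^\top]$. The diagonal Hessian block for $w_{j,\pm}$ is
$$\pm\frac{\kappa^2}NE_{j,\pm}+\frac{\kappa^4}{N^2}\mathbb E\big[\sigma'(f_W)\rho'(a_{j,\pm})^2\bar x\bar x^\top\big]+\frac\kappa NI\succeq-\frac1NI .$$
Since $\|\mathbb E\bar x\bar x^\top\|\le5$, the middle term is at most $\frac5{4N}I$. Hence $E_{j,+}\succeq-\frac4\kappa I$ and $E_{j,-}\preceq\frac4\kappa I$.

Unit projections of $\bar x$ have sub-Gaussian norm at most $K$, and $\rho''$ is Lipschitz. So the $j$-th matrix in (3) is within $K\|\Delta_{j,\pm}\|$ of $E_{j,\pm}$ for each sign. Its norm is therefore at most $4/\kappa+K\max_\pm\|\Delta_{j,\pm}\|$. By Cauchy–Schwarz, these maxima average to at most $\sqrt{2/\kappa}$. ∎

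### B.3. Proof of Theorem 4

The proof has four steps.

- We make Lemma 2 uniform over shapes and frames.
- We compare the empirical and ideal objectives.
- We show that each round adds an accurate direction or stops with nearly sufficient features.
- We analyze the read-out.

Put $\varepsilon'=\varepsilon^2/10$ and $\delta'=\delta/(6r+8)$.

**A uniform signal.** Let $\mathcal K$ be the set of pairs $(G,Q)$, with the weak topology on $G$, where for now a class may be empty. This is a compact metrizable space.

Suppose that $(G_k,Q_k)\to(G,Q)$. Complete the frames to convergent orthonormal bases, and use the resulting coordinates $z=(u,w)$. The joint densities of $(z,y)$ then converge pointwise and are bounded by $Ke^{-\|z\|^2/4}$. Writing $\mathrm{Ent}$ for conditional entropy, it follows that
$$\mathsf{Gap}(G,Q)=\mathrm{Ent}(y\mid u)-\mathrm{Ent}(y\mid z)$$
is continuous. If the gap is positive, then both classes are nonempty and $T$ is not a function of $u$. With $\bar z=(z,2)$, define
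$$\mathsf{Sig}(G,Q,\beta,b)=\inf_{\phi:\mathbb R^s\to[0,1]}\ \mathbb E_{(\omega,c)\sim\mathcal N(0,I_{s+1})}\Big\|\mathbb E\big[(\phi(u)-t_{\beta,b}(z))\rho''(\omega^\top u+c)\bar z\bar z^\top\big]\Big\|.\tag{6}$$
As an infimum of continuous functions of $(\beta,b)$, this is measurable.

We claim that there is $\gamma>0$ such that, on all of $\mathcal K$,
$$\mathsf{Gap}(G,Q)\ge\varepsilon'\quad\Longrightarrow\quad\Pr_{\beta,b}[\mathsf{Sig}(G,Q,\beta,b)<\gamma]\le\delta'.\tag{7}$$
Otherwise there is a sequence $(G_k,Q_k)\to(G,Q)$, with gaps at least $\varepsilon'$, such that $\Pr[\mathsf{Sig}_k<1/k]>\delta'$. With probability at least $\delta'$, infinitely many of these events occur. Fix a pair $(\beta,b)$ for which they do.

Along a subsequence, near-minimizers $\phi_k$ in (6) converge weak-$*$ in $L^\infty(\mathbb R^s)$ to some $\phi$. The mixed labels converge pointwise, and the densities converge in $L^1$ with weight $1+\|z\|^2$. So the inner expectation in (6) converges for each $(\omega,c)$. By Fatou's lemma and continuity, its limit is zero for all $(\omega,c)$. Lemma 10 gives
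$$\mathbb E\big[(\phi(u)-t_{\beta,b})\bar z\bar z^\top\mid u\big]=0\quad\text{almost surely.}$$
The corner entry shows that $\phi=\mathbb E[t_{\beta,b}\mid u]$. Hence $\operatorname{Cov}(t_{\beta,b},q\mid u)=0$ for every polynomial $q$ of degree at most two. This holds on a set of $(\beta,b)$ of positive measure, although $\mathsf{Gap}(G,Q)\ge\varepsilon'$. That contradicts Lemma 2 and proves (7).

**Choice of constants.** We choose, in this order:

1. $\kappa$, large in terms of $\gamma$;
2. $B$, as in the read-out step;
3. a large $N\ge\kappa^4$;
4. a small tolerance $\chi$, with $\zeta=\iota=\chi$;
5. a large $C$.

Constants $K'$ may depend on the parameters of the theorem and on $\kappa,N,B$. They do not depend on $\chi$, $C$ or $d$.

**Comparing the objectives.** Let $\widehat S_0$ be the empirical second moment of $(z,\xi)$ in the whitening batch. Since $A^\top\widehat S^{-1}A=\widehat S_0^{-1}$, we have $\hat x=O\widehat S_0^{-1/2}(z,\xi)$ for an orthogonal $O$. The later steps are rotation-equivariant, so we take $O=I$. By (9) below, $\|\widehat S_0^{-1/2}-I\|\le\chi$ with probability $1-\delta'$ when $C$ is large.

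Suppose that a round begins with $\|\widehat Q-Q\|\le e_s\le1$, for a frame $Q$ determined by the earlier rounds. Initially $e_0=0$. Conditionally on the past, each of the following events has probability at least $1-\delta'$.

- (E1) Either $\mathsf{Gap}(G,Q)<\varepsilon'$ or $\mathsf{Sig}(G,Q,\beta,b)\ge\gamma$. This is (7).
- (E2) The empirical law of the $(\omega_j,c_j)$ is within $1/\kappa$ of $\mathcal N(0,I_{s+1})$ in bounded-Lipschitz distance. This holds for large $N$, since $s\le r$.
- (E3) All $\|(\omega_j,c_j)\|$ are at most $K'$.
- (E4) The empirical second moment of $\bar x$ has norm at most $K$. This follows from (9).
- (E5) The gradient and Hessian of the empirical loss are within $\chi$ of their expectations, uniformly over $\|W\|_F\le K'$.

For (E5), note that the first and second partial derivatives of $\Lambda$ in $a$ are bounded, Lipschitz in $a$, and affine in the label. A directional derivative of order one or two is thus a sum of at most $4N^2$ terms of the form in Lemma 11. For order one, use the constant coordinate of $\bar x$ as the second factor.

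We use the following result [13, Theorem 3]. Suppose that a function has an $L_1$-Lipschitz gradient, an $L_2$-Lipschitz Hessian, and initial suboptimality at most $D_0$. For $\alpha\le L_1^2/L_2$, with probability $1-\delta'$, perturbed gradient descent returns a point with gradient norm at most $\alpha$ and Hessian at least $-\sqrt{L_2\alpha}\,I$, within $\widetilde O(L_1D_0/\alpha^2)$ iterations. The algorithm returns a point at which it injected noise, and it continues past such a point only after a decrease in value. So the returned value is at most the initial one.

By (E4), $\max_i\|\bar x_i\|=O(\sqrt n)$. Hence $\widehat F$ has $L_1=O(1)$ and $L_2=O(\sqrt d)$. A $\zeta$-stationary point $W$ is found in $\widetilde O(d)$ iterations, each costing $O(d^2)$. Since $\widehat F(W)\le\widehat F(W^0)=\log2$, the displacement $\Delta=W-W^0$ satisfies $\|\Delta\|_F^2\le2N/\kappa$.

Keep $\Delta$ fixed. In the expected gradient and Hessian, replace $\hat x$ by $(z,\xi)$, $\widehat Q$ by $Q$, and the conditional mean label by $t_{\beta,b}$. By the properties of $\Lambda$ and Hölder's inequality, they change by at most $K'(e_s+\chi)$. Thus the same displacement gives a $K'(e_s+\chi)$-stationary point of the ideal objective.

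**Outcome of a round.** Assume that $e_s+\chi$ is small enough for Lemma 3 to apply. For a neuron with input-weight displacement $\Delta_k\in\mathbb R^d$, put
$$\hat v_k=(I-\widehat Q\widehat Q^\top)\Delta_k,\qquad v_k'=(I-QQ^\top)\Delta_k,$$
and let $v_k$ be the projection of $v_k'$ on the first $r$ coordinates. The growth step examines the vectors $\hat v_k$. Lemma 3 gives
$$\|\hat v_k-v_k'\|+\|v_k'-v_k\|\le K'(e_s+\chi)\le\kappa^{-3}/2,\tag{8}$$
where the last inequality is a second smallness requirement.

*Suppose that the round appends $\hat v_k/\|\hat v_k\|$.* Then $v_k\neq0$, so $s<r$. Appending $v_k/\|v_k\|$ to $Q$ gives a frame with $e_{s+1}\le K'(e_s+\chi)$. This happens at most $r$ times. Hence $e_s\le K'\chi$ throughout, and a small $\chi$ meets every smallness requirement. Training stops by round $r+1$.

*Suppose that the round stops.* By (8), all $\|v_k'\|$ are at most $2\kappa^{-3}$. Deleting these components from the ideal network gives a function $f'(u)$ within $4/\kappa$ of it in $L^2$. By Cauchy–Schwarz, (3) remains true with $\phi(u)=\sigma(f'(u))$ in place of $\sigma(f_W)$, for a larger $K$.

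The matrix in (6) is a principal submatrix of the one in (3). Its norm is bounded by $K$ and is $K$-Lipschitz in $(\omega,c)$. So (E2) yields $\mathsf{Sig}\le K/\sqrt\kappa$, which is less than $\gamma$ by the choice of $\kappa$. By (E1), the final frame has $\mathsf{Gap}(G,Q)<\varepsilon'$.

**Read-out.** Consider the functions $f_a(u)=\mathbb E_{\omega,c}[a(\omega,c)\rho(\omega^\top u+c)]$ with $a$ bounded. They are dense in $L^2$ of the law of $u$. Indeed, a function orthogonal to all of them is orthogonal to every $\rho(\omega^\top u+c)$. Differentiating twice in $c$ and applying Lemma 10 shows that it vanishes.

The cross-entropy is $1$-Lipschitz in the logit, so some $f_a$ has cross-entropy risk below $\mathrm{Ent}(y\mid u)+\varepsilon'$. For fixed $a$, this is an open condition on $(G,Q)$. A finite subcover of $\mathcal K$ gives one bound $\|a\|_\infty\le B$ that works everywhere.

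Take $a_j=a(\omega_j,c_j)/N$. With probability $1-\delta'$, each of the following three errors is at most $\varepsilon'$.

- Sampling the features has mean squared error at most $B^2/N$.
- Replacing $u$ by $\widehat Q^\top\hat x$ changes this comparator's risk by at most $K'\chi$.
- The class has Rademacher complexity at most $B/\sqrt n$, and its convex empirical risk is minimized to any fixed accuracy in $O(1)$ projected gradient steps.

Since $\mathrm{Ent}(y\mid z)=\mathrm{Ent}(y\mid x)$, the excess cross-entropy risk of $\hat f$ is at most $5\varepsilon'$. Pinsker's and Jensen's inequalities give
$$\mathcal R(\hat f)-\mathcal R^\star\le2\,\mathbb E|\sigma(\hat f)-\sigma(\mathcal T)|\le\sqrt{10\varepsilon'}=\varepsilon .$$
There are six failure events per round and two others, with total probability at most $\delta$. ∎

### B.4. Proof of Lemma 5

Let $X\in\mathbb R^{n\times d}$ be the data matrix. All teacher values are determined by $X\mu$, which we reveal. The likelihood of the sample depends on $\mu$ only through $X\mu$. So the projection $\mu_\parallel$ on the row space is known, and the remainder $\mu_\perp$ has a symmetric posterior.

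For a test point, $y\mu_\perp$ is therefore independent of $y$. The posterior risk of any classifier is at least $\Phi(-\|\mu_\parallel\|)$, where $\Phi$ is the standard Gaussian distribution function.

We have $\mathbb E\|X\mu\|^2=n(R^4+R^2)$. The restriction of $X$ to $\mu^\perp$ is a standard Gaussian matrix, so the least singular value of $X$ exceeds $\sqrt d/2$ with probability $1-o(1)$. Hence $\|\mu_\parallel\|\to0$ in probability. ∎

### B.5. Proof of Theorem 7

**A signal at scale one.** Suppose that $T$ is not a function of $u$. Define
$$\Pi=S^{-1}Q(Q^\top S^{-1}Q)^{-1}Q^\top,\qquad q(z)=\|z-\Pi z\|^2,$$
with $\Pi=0$ if $s=0$. Then $\Pi z$ is a function of $u$. The Gaussian vector $(I-\Pi)S^{-1/2}g$ is uncorrelated with $Q^\top S^{-1/2}g$, so it is independent of $(u,m)$. Since $m$ is bounded, there is $q_1<\infty$ with $\mathbb E[q\mid u]\le q_1$ for every $u$.

Let $T_\infty$ be $\mathcal T_\infty$ in the coordinates $z$. If $T_\infty=T_\infty\circ\Pi$, then Assumption 6 would make $T$ a function of $u$. So the two differ at some point, and $T-T\circ\Pi$ is unbounded along the ray through that point.

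The function $T$ is a difference of two log-Laplace transforms of compactly supported measures. It is therefore $L$-Lipschitz for some $L$, and $|T-T\circ\Pi|\le L\sqrt q$. Choose $z_0$ with $|T(z_0)-T(\Pi z_0)|>L\sqrt{q_1}$. Given $u=Q^\top z_0$, the event
$$|T(z)-T(\Pi z_0)|>L\sqrt{q_1}$$
has positive probability, depends only on $T(z)$, and implies $q>q_1$. Its indicator thus has positive conditional covariance with $q$.

The last step of Section B.1 now applies with $\beta=1$ and $q$ in place of $\|w\|^2$. For all but countably many $b$, it gives $\operatorname{Cov}(t_{1,b},q\mid u)\ne0$ with positive probability. Use this in place of Lemma 2 to prove (7), with $\mathcal K$ restricted to the one shape $G$. The rest of Section B.3 is unchanged.

**The sufficient conditions.** After a linear change of variables, $\Sigma=I$. Suppose that $\mathcal T_\infty$ is constant along $v$. Then $\mathcal T_\infty(\pm v)=0$, so $\mu^\top v$ has the same maximum and the same minimum on both classes. It suffices to show that $\mu^\top v$ is the same for all means, since then $\mathcal T$ is constant along $v$.

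In case (a), two distinct points of the line give the same value of $\mu^\top v$, so all its points do.

In case (b), suppose that the maximum exceeds the minimum. On each line parallel to $v$, both maxima in $\mathcal T_\infty$ have a kink. Their kinks coincide, because their difference is constant. Such a point is orthogonal to a nonzero difference of positive means and to a nonzero difference of negative means. It thus lies in one of finitely many subspaces of codimension two. Almost every line parallel to $v$ misses these subspaces, which is a contradiction. ∎

**Remark.** For the instances of Section 3.3, the inputs are already white. Queries of tolerance $c/d$ give the gradient and Hessian of the population objective to within $K'c$ in norm. This objective has dimension-free smoothness constants. For small $c$, a gradient step or a negative-curvature step lowers it by a constant until the point is $\zeta$-stationary. The proof above then applies, which justifies the last sentence of Section 3.3.

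### B.6. Proofs of Lemmas 8 and 9

Let $\Gamma_M$ be the $M$-point Gauss–Hermite law. It is symmetric and matches the moments of $\mathcal N(0,1)$ through degree $2M-1$. The supports of $\Gamma_M$ and $\Gamma_{M+1}$ are disjoint, and $\Gamma_M$ has no atom at zero when $M$ is even. Both shapes have the form $z=\sqrt{1-\varsigma^2}\,a+\varsigma g$.

**The shape for Lemma 8.** Take $r=1$ and $y$ uniform. Let $a\sim\Gamma_M$ if $y=1$, and $a\sim\Gamma_{M+1}$ otherwise.

**The shape for Lemma 9.** Take $r=2M$, $a\sim\Gamma_M^{\otimes r}$ and $y=\prod_i\operatorname{sign}a_i$. The density of $z$ is even in each coordinate, and $T$ is odd in each coordinate. So $2t-1$ is odd in each coordinate for every allowed $t$. It is therefore orthogonal to all monomials of degree below $2M$.

If no coordinate of $z$ vanishes, then $a^\top z$ has a unique maximizer on the support, with the same signs as $z$. Hence $\operatorname{sign}T_\infty(z)=\prod_i\operatorname{sign}z_i$. So $T_\infty$ is constant along no nonzero vector of $\mathbb R^r$, and Assumption 6 holds.

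**Common properties.** In both shapes $a$ determines $y$, so $\mathcal R^\star\le0.01$ for a small fixed $\varsigma$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^r$. Since $\varsigma<1$, the ratio $\pi/\varphi$ is bounded. For every allowed $t$, the functions
$$D_0=(1-t)\pi/\varphi-\tfrac12,\qquad D_1=t\pi/\varphi-\tfrac12$$
are bounded by one constant $L$. They are orthogonal in $L^2(\varphi)$ to all polynomials of degree below $2M$.

**One query.** Let $U$ be the first $r$ columns of $A$, and take inner products in $L^2(\mathcal N(0,I_d))$. The value (4) equals the *null answer* $\frac12\langle\psi_0+\psi_1,1\rangle$ plus $\sum_i\langle\psi_i,D_i(U^\top\cdot)\rangle$. The Hermite expansion of $D_i$ starts at degree $2M$, so
$$\big|\langle D_i(U^\top\cdot),D_i(U'^\top\cdot)\rangle\big|\le L^2\|U^\top U'\|^{2M}.$$
For independent uniform $U$ and $U'$, concentration on the sphere gives $\Pr[\|U^\top U'\|>\log d/\sqrt d]=d^{-\omega(1)}$.

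Let $\alpha$ be the probability of the event $\langle\psi_i,D_i(U^\top\cdot)\rangle>\tau/2$. Average $D_i(U^\top\cdot)$ over this event and apply Cauchy–Schwarz to get
$$\frac{\tau^2}4\le L^2\left[\Big(\frac{\log^2d}d\Big)^M+\frac{d^{-\omega(1)}}{\alpha^2}\right].$$
For $\tau=d^{-M/2}\log^{M+1}d$, this forces $\alpha=d^{-\omega(1)}$. The same holds for $-\psi_i$.

**Adaptive queries.** Fix the algorithm's randomness and give it null answers. Its queries and its classifier $\hat y$ are then independent of $U$. Add one more query, with $t=\sigma(\mathcal T)$, $\psi_0=\mathbf 1\{\hat y=1\}$ and $\psi_1=\mathbf 1\{\hat y=-1\}$. Its true value is the risk, and its null answer is $1/2$. By a union bound, all null answers are valid with probability $1-o(1)$. On that event the risk is at least $1/2-\tau$. ∎

### B.7. Technical Lemmas

**Lemma 10** *If a finite signed measure $\eta$ on $\mathbb R^s$ satisfies $\int\rho''(\omega^\top u+c)\,\eta(du)=0$ for all $(\omega,c)$, then $\eta=0$.*

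**Proof** The function $\rho''$ is integrable and nonzero, so its Fourier transform is nonzero at some $s_0\ne0$. Taking the Fourier transform in $c$ at $s_0$ gives $\int e^{is_0\omega^\top u}\eta(du)=0$ for every $\omega$. ∎

Let $\mathbb E_n$ denote an average over $n$ i.i.d. samples. Suppose that every unit projection of $v\in\mathbb R^D$ has sub-Gaussian norm at most $L$. For $n\ge D$, the standard net argument [21, proof of Theorem 4.6.1] gives
$$\mathbb E\|\mathbb E_nvv^\top-\mathbb Evv^\top\|=O\big(L^2\sqrt{D/n}\big).\tag{9}$$

**Lemma 11** *Let $v$ be as above, and let $t\in[0,1]$ be jointly distributed with it. Let $\Psi:\mathbb R^k\times[0,1]\to[-L,L]$ be $L$-Lipschitz in its first argument. For each $\chi>0$ there is $C=C(k,L,\chi)$ such that $n\ge CD$ implies*
$$\mathbb E\sup_{\|W\|_F\le L,\ \|a\|,\|a'\|\le1}\Big|(\mathbb E_n-\mathbb E)\big[\Psi(Wv,t)(a^\top v)(a'^\top v)\big]\Big|\le\chi .$$

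**Proof** Implied constants depend on $k$ and $L$. Let $[s]$ denote $s$ clipped to $[-\Theta,\Theta]$, where $\Theta\ge1$. The vector contraction inequality [15] states that, for $L_0$-Lipschitz functions $\phi_i$ and independent uniform signs,
$$\mathbb E\sup_f\sum_i\epsilon_i\phi_i(f(v_i))\le\sqrt2L_0\,\mathbb E\sup_f\sum_{i,j}\epsilon_{ij}f_j(v_i).$$
Apply it after symmetrization, with $f(v)=(Wv,a^\top v,a'^\top v)$. The expected uniform deviations of $\Psi(Wv,t)[a^\top v][a'^\top v]$ and of $[a^\top v]^2$ are then $O(\Theta^2\sqrt{D/n})$.

Next, $(s-[s])^2\le s^2-[s]^2\le s^4/\Theta^2$. Together with (9), this gives
$$\mathbb E\sup_{\|a\|\le1}\mathbb E_n(a^\top v-[a^\top v])^2=O\big(\Theta^{-2}+\Theta^2\sqrt{D/n}\big).$$
By Cauchy–Schwarz and (9), removing the clipping changes the expected supremum by at most a constant times the square root of this bound. Choose $\Theta$ large, and then $C$. ∎
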